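# On the Diversity–Multiplexing Tradeoff of MIMO Channels with Finitely Many Generic Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-SNR outage probability of a multi-antenna link is well understood for i.i.d. fading, but a channel made of a limited number of paths has a singular covariance that is not a Kronecker product. Here the diversity–multiplexing tradeoff is determined exactly for an $n_r\times n_t$ channel with $M$ subcarriers and $L\ge\min(n_t,n_r)$ independently Rayleigh-faded rays. The arrays need only have real-analytic, linearly independent element responses, as uniform linear arrays do. For all fixed angles and delays outside a closed set of measure zero, the tradeoff is the lower convex hull of the point $(0,L)$ and the points $(j,M(n_t-j)(n_r-j))$, $0\le j\le\min(n_t,n_r)$. No zero-mean Gaussian channel with a covariance of rank $L$ does better. In particular, such a channel has the diversity of $M$ independent i.i.d. channels at multiplexing gain $r$ if and only if $L\ge M(n_tn_r-\lfloor r\rfloor(\lfloor r\rfloor+1))$. The formula extends to generic correlation matrices of higher rank, provided that no path or delay dominates and that the subcarriers separate the delays. For a continuous band, the tradeoff of a ray channel is found for generic angles with any distinct delays, and for arbitrary angles with generic delays.

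## I. Introduction

The gains promised by multi-antenna arrays [1], [2] were first computed for channels with independent coefficients. A physical channel is a sum of paths, each with its own delay and its own correlations at the two ends. Under a delay constraint its performance is set by the outage probability [3], and hence by the distribution of the mutual information.

Moustakas and Simon [4] studied this distribution for a general sum of Kronecker-correlated paths. Using replicas, they found a Gaussian law for large arrays. They also observed that the correlations of the individual paths can change the outage considerably while leaving the mean unchanged. Their mean was later justified in [5], and large-array work on general correlations continues [6]. A Gaussian law, however, describes the center of the distribution. The diversity of the link is a property of its lower tail.

At high signal-to-noise ratio (SNR) this tail is described by the diversity–multiplexing tradeoff, which Zheng and Tse [7] computed for i.i.d. Rayleigh fading. It has since been studied for a single Kronecker product [8], for other fading densities [9], for products of Gaussian matrices [10], and for frequency-selective channels with spatially white taps [11], [12].

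These works do not cover the standard physical model, a finite sum of rays with fixed directions [13], [14]. Its coefficients can be confined to a subspace with no unitary symmetry, so the usual eigenvalue densities are unavailable. For infinitely large arrays the rays become orthogonal and the channel splits into scalar ones [15]. Lower bounds are also known for triangular matrices with independent entries [16]. To our knowledge, the tradeoff for finite arrays and a general number of rays has not been determined, even for flat fading.

In this paper we determine it by studying the integrability of products of minors. We obtain the following results:

- An explicit curve $d_N$ bounds the tradeoff of every zero-mean Gaussian channel with $N$ independent fading variables (Section IV-A).
- A channel of $L\ge\min(n_t,n_r)$ rays with generic angles and delays attains $d_L$, on any nondegenerate analytic arrays and for any number of subcarriers (Section IV-C). This is the main result. It gives the exact number of rays needed for rich scattering at each rate (Section V-A).
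- Paths with generic correlation matrices of higher rank attain $d_N$, under explicit conditions on the ranks and delays (Section IV-D).
- On a continuous band, $L\ge\min(n_t,n_r)$ rays with generic angles and any distinct delays have a linear tradeoff. For generic delays we give a formula valid for every geometry (Section IV-E).

Several tools are borrowed. These include the semicontinuity of integrability exponents [17]–[19] and Berndtsson's complex Prékopa theorem [20]. For a matrix of independent variables the integrability exponents of the minors are known [21], and degenerating a product of minors to a squarefree monomial is a device from commutative algebra [22]. A reduction from general curves to Vandermonde vectors appears in coding theory [23]. We also use systematic sampling [24] and the relation between rank-one matrices and matroid intersection [25], [26]. The main new step is Lemma 3, which arranges the rays along a fractional number of matrix diagonals in a way that every array can imitate.

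### A. Outline

Section II describes the channel, and Section III defines the tradeoff and the curve $d_N$. Section IV presents the method and the theorems. Section V analyzes their consequences. Appendix A states the results quoted from the literature, and Appendices B–F contain the details of the proofs.

### B. Notation

*1) Matrices:* We write $n=\min(n_t,n_r)$ and $m=\max(n_t,n_r)$. The sum of the squared moduli of all $j\times j$ minors of $\mathbf X$ is $\Delta_j(\mathbf X)$, with $\Delta_0=1$. Thus
$$\det(\mathbf I+\rho\mathbf X\mathbf X^\dagger)=\sum_{j=0}^n\rho^j\Delta_j(\mathbf X).\tag{1}$$

*2) Asymptotics:* Only the SNR $\rho$ tends to infinity. Constants $c,C>0$ may depend on the channel statistics, but not on $\rho$ or on the fading. We write $f\doteq\rho^{-d}$ if $\log f/\log\rho\to-d$, and $[x]_+=\max(x,0)$.

*3) Expectations:* The average over the fading is $\langle\cdot\rangle$. Auxiliary averages are denoted by $E[\cdot]$.

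*4) Generic parameters:* A property is *generic* if it holds outside the zero set of a nonzero real-analytic function on a connected parameter domain. Such a zero set is closed and has measure zero.

## II. Multipath MIMO Channel Model

Consider $n_t$ transmit antennas, $n_r$ receive antennas and $L$ paths with real delays $\tau_l$. The receiver knows the channel and the transmitter does not. The transfer matrix is
$$\hat{\mathbf G}(\omega)=\sum_{l=1}^Le^{-\mathrm i\omega\tau_l}\mathbf G_l.\tag{2}$$
Except in Section IV-E, we use $M$ subcarriers $\omega_1<\dots<\omega_M$, and write $\hat{\mathbf G}_k=\hat{\mathbf G}(\omega_k)$ and $\mathbf w(\tau)=(e^{-\mathrm i\omega_k\tau})_{k=1}^M$. Flat fading is the case $M=1$.

### A. Channel Statistics

As in [4], the paths are independent and each has Kronecker correlations:
$$\mathbf G_l=\mathbf U_l\mathbf W_l\mathbf V_l^T.\tag{3}$$
Here $\mathbf W_l$ is an $a_l\times b_l$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries, where $1\le a_l\le n_r$ and $1\le b_l\le n_t$. The fixed matrices $\mathbf R_l=\mathbf U_l\mathbf U_l^\dagger$ and $\mathbf T_l=\mathbf V_l\mathbf V_l^\dagger$ are the receive and transmit correlations of the path. We collect the
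$$N=\sum_la_lb_l$$
fading variables in a vector $\mathbf z\in\mathbb C^N$.

### B. Rays

A *ray* is a path with correlations of rank one:
$$\mathbf G_l=\sqrt{p_l}\,z_l\,\mathbf u(\theta_l)\mathbf v(\phi_l)^T,\qquad p_l>0.\tag{4}$$
For a ray channel $N=L$. The "angles" $\theta_l,\phi_l$ may include elevation, range or a polarization state. They are held fixed, and only the gains $z_l$ fade.

**Assumption 1 (Nondegenerate Arrays).** Each of the responses $\mathbf u$ and $\mathbf v$ is real-analytic on a connected open subset of a Euclidean space, and its components are linearly independent over $\mathbb C$.

The uniform linear array $\mathbf u(\theta)=(1,e^{\mathrm i\theta},\dots,e^{\mathrm i(n_r-1)\theta})^T$ is an example.

## III. Wideband Mutual Information

The mutual information per subcarrier is
$$I=\frac1M\sum_{k=1}^M\log\det\left(\mathbf I+\rho\hat{\mathbf G}_k\hat{\mathbf G}_k^\dagger\right).\tag{5}$$
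Any input covariance allowed by a power constraint is bounded by a fixed multiple of the identity. Optimizing it therefore changes none of the exponents below.

### A. Statistics of Outage

The channel has *tradeoff* $d$ if
$$\operatorname{Prob}(I<r\log\rho)\doteq\rho^{-d(r)},\qquad0<r<n.\tag{6}$$
For the relation between this exponent and codes, see [7], [27].

Put $K_j=M(n_t-j)(n_r-j)$ for $j=0,\dots,n$. The polygon through the points $(j,K_j)$ is the tradeoff of $M$ independent i.i.d. channels. We define $d_N$ as the largest convex function on $[0,n]$ such that
$$d_N(0)\le N,\qquad d_N(j)\le K_j\quad(j=0,\dots,n).\tag{7}$$

This curve has an explicit form. List the lengths of all diagonals of $M$ matrices of size $n\times m$ as $\ell_1\ge\ell_2\ge\cdots$. The length $n$ occurs $M(m-n+1)$ times, and each smaller length occurs $2M$ times. Fill the diagonals in this order with $N$ units, so that diagonal $h$ is filled to the fraction
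$$\gamma_h=\min\left\{1,\ [N-\ell_1-\dots-\ell_{h-1}]_+/\ell_h\right\}.$$
Then
$$d_N(r)=\sum_h\gamma_h[\ell_h-r]_+.\tag{8}$$

To see this, call the right side $f$. If all $\gamma_h=1$, direct summation gives $f(j)=K_j$, and (8) holds. Otherwise $f$ is convex and satisfies (7), so $f\le d_N$. Let $j_0$ be the length of the first diagonal that is not full. Then $f(0)=N$ and $f(j)=K_j$ for $j\ge j_0$, and $f$ is affine between these points. Hence $f\ge d_N$.

## IV. Mathematical Framework

Transposition does not change (5). We therefore assume in all proofs that the channel matrices have $n$ rows and $m$ columns.

### A. A Bound for All Gaussian Channels

**Theorem 1.** *Let $\hat{\mathbf G}_1,\dots,\hat{\mathbf G}_M$ be arbitrary complex-linear functions of $N$ independent $\mathcal{CN}(0,1)$ variables. Then for $0<r<n$,*
$$\limsup_{\rho\to\infty}\frac{-\log\operatorname{Prob}(I<r\log\rho)}{\log\rho}\le d_N(r).$$

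The proof, in Appendix B, estimates the volume near two nested sets of rank-deficient channels.

### B. Products of Minors

Consider functions of the form
$$F(\mathbf z)=\prod_i\Big(\sum_j|f_{ij}(\mathbf z)|^2\Big)^{c_i},$$
where the $c_i$ are nonnegative rationals and the $f_{ij}$ are homogeneous polynomials whose degree depends only on $i$. Call $F$ *admissible* if $F^{-s}$ is integrable near the origin for every $0<s<1$. By homogeneity, this is equivalent to local integrability everywhere, and to $\langle F^{-s}\rangle<\infty$ for these $s$. The basic example is $\prod_l|z_l|^2$.

Admissibility is preserved by invertible linear changes of variables, and by passing from $F$ to any $F'\ge cF$. By Hölder's inequality it is preserved by weighted geometric means. Finally, if the $f_{ij}$ depend polynomially on parameters, then the parameters for which $F$ is not admissible form an algebraic set (Fact 1 in Appendix A). Thus a single admissible member of a family makes the generic member admissible.

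The function of interest is
$$\Phi_N=\prod_h\prod_{k=1}^M\Delta_{\ell_h}(\hat{\mathbf G}_k)^{\gamma_h/M}.\tag{9}$$

**Lemma 1.** *If $\Phi_N$ is admissible for a channel as in Theorem 1, then its tradeoff is $d_N$.*

*Proof.* Put $\bar\Delta_j=\prod_k\Delta_j(\hat{\mathbf G}_k)^{1/M}$. By (1), outage implies $\bar\Delta_j\le\rho^{r-j}$ for all $j$. Also $\bar\Delta_j\le C\|\mathbf z\|^{2j}$. The event $\|\mathbf z\|>\log\rho$ has probability smaller than every power of $\rho$. Outside this event, (8) shows that outage implies $\Phi_N\le(\log\rho)^C\rho^{-d_N(r)}$. By Markov's inequality this has probability at most
$$\langle\Phi_N^{-s}\rangle(\log\rho)^{Cs}\rho^{-sd_N(r)}.$$
Let $s\uparrow1$ and use Theorem 1. ∎

A *cell* is a triple $(i,j,k)$ of row, column and subcarrier. The *diagonal* $(\delta,k)$ consists of the cells on subcarrier $k$ with offset $j-i=\delta$. Its length is $\ell(\delta)$. For a set $\mathcal D$ of diagonals, let $|\mathcal D|$ be its total number of cells and put
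$$F_{\mathcal D}=\prod_{(\delta,k)\in\mathcal D}\Delta_{\ell(\delta)}(\hat{\mathbf G}_k).$$
Each diagonal is the main diagonal of a square block. Let $P_{\mathcal D}$ be the product of the determinants of these blocks, so that $F_{\mathcal D}\ge|P_{\mathcal D}|^2$.

In any term of such a determinant the offsets $j-i$ add up to $\ell(\delta)\delta$. By strict convexity,
$$\sum(j-i)^2\ge\ell(\delta)\delta^2,\quad\text{with equality only for the diagonal term.}\tag{10}$$

**Lemma 2.** *If the entries in the cells of $\mathcal D$ are independent variables and all other entries vanish, then $F_{\mathcal D}$ is admissible.*

*Proof.* Multiply the variable in cell $(i,j,k)$ by $t^{(j-i)^2}$, and divide $P_{\mathcal D}$ by its lowest power of $t$. By (10), the resulting polynomial $P_t$ equals the product of all the variables at $t=0$. Hence $|P_0|^2$ is admissible, and so is $|P_t|^2$ for some $t\ne0$. For such $t$ the substitution is invertible. ∎

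### C. The Tradeoff of a Ray Channel

**Theorem 2.** *Fix arrays satisfying Assumption 1, distinct subcarriers $\omega_1,\dots,\omega_M$, and $L\ge n$. For generic $(\theta_l,\phi_l,\tau_l)_{l=1}^L$ and all positive powers, the ray channel (2), (4) has tradeoff $d_L$. If $M=1$, the delays may be arbitrary.*

The proof uses more general rays than (4). A *configuration* is a list of vectors $(\mathbf u_l,\mathbf v_l,\mathbf w_l)\in\mathbb C^n\times\mathbb C^m\times\mathbb C^M$, $l=1,\dots,L$. It defines the channel
$$\hat{\mathbf G}_k=\sum_lz_lw_{lk}\mathbf u_l\mathbf v_l^T.$$
We distinguish three kinds:

- It is *physical* if its vectors are $\mathbf u(\theta_l),\mathbf v(\phi_l),\mathbf w(\tau_l)$.
- It is *Vandermonde* if each $\mathbf u_l$ and each $\mathbf v_l$ has the form $(1,x,x^2,\dots)^T$, with its own node $x\in\mathbb C$, and $\mathbf w_l=\mathbf w(\tau_l)$ with $\tau_l\in\mathbb C$.
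- It is a *chain* if each vector is supported on at most two consecutive coordinates.

When $L$ fills a whole number of diagonals, Lemma 2 supplies a good chain, with one ray per cell. The next lemma handles a partly filled diagonal. Say that $D'$ *follows* $D=(\delta,k)$ if $D'=(\delta+1,k)$ with $\delta\ge0$, or $D'=(\delta-1,k)$ with $\delta\le0$, or $D'=(\delta,k\pm1)$.

**Lemma 3.** *Let $D'\notin\mathcal D$ be a diagonal of length $\ell'$ that follows a member of $\mathcal D$. Let $L=|\mathcal D|+\lambda\ell'$ be an integer, with $0\le\lambda<1$. Then $F_{\mathcal D}F_{\{D'\}}^\lambda$ is admissible for some chain of $L$ rays.*

Call a set of configurations *invariant* if it is preserved by the following operations:

- an invertible matrix applied to all $\mathbf u_l$, or to all $\mathbf v_l$;
- an invertible diagonal matrix applied to all $\mathbf w_l$;
- multiplication of any single vector by a nonzero scalar.

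**Lemma 4.** *Let $\mathcal B$ be an invariant algebraic set that omits some chain or some Vandermonde configuration. Under Assumption 1, it omits the physical configuration for generic angles and delays.*

These lemmas are proved in Appendices C and D.

*Proof of Theorem 2.* Order the offsets as
$$0,1,\dots,m-n,\quad-1,\ m-n+1,\quad-2,\ m-n+2,\ \dots$$
Choose any ordering of the subcarriers. List the diagonals by offset, and within each offset by this ordering. Their lengths are $\ell_1,\ell_2,\dots$. Let $k_h$ be the subcarrier of diagonal $h$, and put
$$F=\prod_h\Delta_{\ell_h}(\hat{\mathbf G}_{k_h})^{\gamma_h}.$$

The configurations for which $F$ is not admissible form an algebraic set $\mathcal B$. It is invariant, because each of the listed operations either changes $F$ by bounded factors or rescales a variable. We claim that $\mathcal B$ omits a chain.

If $L\ge Mnm$, put one ray in each cell, set the other rays to zero, and use Lemma 2. Otherwise let $\mathcal D$ consist of the full diagonals and let $D'$ be the next one. The set $\mathcal D$ is nonempty because $L\ge n$. There are two cases.

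- If $D'$ has nonzero offset, it follows the diagonal on the same subcarrier whose offset is one step closer to zero. That diagonal is in $\mathcal D$.
- If $D'$ has offset zero, discard the subcarriers that do not occur in $\mathcal D\cup\{D'\}$, since $F$ does not involve them. Renumber the rest by increasing frequency. Then $D'$ follows the main diagonal of a neighboring subcarrier.

In both cases Lemma 3 proves the claim. By Lemma 4, $F$ is admissible for generic angles and delays.

This holds simultaneously for all $M!$ orderings. The geometric mean of the corresponding functions $F$ is $\Phi_L$, so Lemma 1 applies. When $M=1$, the delays only multiply the $z_l$ by phases. ∎

### D. Correlation Matrices of Higher Rank

The next result concerns the general model (3). The delays are prescribed and may coincide.

**Theorem 3.** *Fix the sizes $a_l,b_l$, the subcarriers and the delays. Suppose that*

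*(a) $M(n_t+n_r-1)(a_l+b_l-1)\le N$ for every $l$;*

*(b) $\sum_{l:\tau_l=\tau}a_lb_l\le N/M$ for every $\tau$;*

*(c) the vectors $\mathbf w(\tau)$ belonging to any $M$ distinct values among the delays are linearly independent.*

*Then for generic $(\mathbf U_l,\mathbf V_l)_{l=1}^L$ the channel (2), (3) has tradeoff $d_N$.*

For flat fading, (b) and (c) hold automatically. For equally spaced subcarriers, (c) holds whenever distinct delays give distinct values of $e^{-\mathrm i(\omega_2-\omega_1)\tau}$. The proof is in Appendix E.

### E. Continuous Band

We now return to rays and replace (5) by the average over an interval $\Omega$ of finite positive length:
$$I=\frac1{|\Omega|}\int_\Omega\log\det\left(\mathbf I+\rho\hat{\mathbf G}(\omega)\hat{\mathbf G}(\omega)^\dagger\right)d\omega.\tag{11}$$
For a set $S$ of rays, put $\tau(S)=\sum_{l\in S}\tau_l$. Let $\operatorname{rk}_u S$ and $\operatorname{rk}_v S$ be the dimensions spanned by its receive and transmit vectors.

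**Theorem 4.** *Consider a ray channel with mutual information (11).*

*(a) Suppose Assumption 1 holds and $L\ge n$. For any pairwise distinct delays and generic angles, $d(r)=L(1-r/n)$.*

*(b) Suppose that different sets $S$ of the same size have different sums $\tau(S)$. Then for arbitrary steering vectors,*
$$d(r)=\max_{\nu\ge0}\,[\mu(\nu)-\nu r],\tag{12}$$
*where, with the minimum taken over pairs of sets of rays,*
$$\mu(\nu)=\min_{A,B}\left\{\nu\operatorname{rk}_uA+\nu\operatorname{rk}_vB+L-|A\cup B|\right\}.\tag{13}$$

The proof is in Appendix F.

## V. Analysis of Results

### A. The Number of Rays Needed for Rich Scattering

By (8), $d_L(r)$ equals the i.i.d. value exactly when every diagonal longer than $r$ is full. The other diagonals contain $M\lfloor r\rfloor(\lfloor r\rfloor+1)$ cells. Hence, in the setting of Theorem 2, the ray channel has the diversity of $M$ independent i.i.d. channels at a given $r\in(0,n)$ if and only if
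$$L\ge M\big(n_tn_r-\lfloor r\rfloor(\lfloor r\rfloor+1)\big).\tag{14}$$
By Theorem 1, no zero-mean Gaussian channel achieves this with fewer fading variables. For a flat square channel, $n$ rays suffice when $r\ge n-1$, whereas $n^2$ are needed when $r<1$.

At the other extreme, $d_L(r)=L(1-r/n)$ whenever $L\le Mn(m-n+1)$. Further subcarriers then add no diversity.

### B. Example: A Flat $4\times4$ Channel

For generic angles, Theorem 2 gives the following values.

| $L$ | $d(0^+)$ | $d(1)$ | $d(2)$ | $d(3)$ |
|---|---|---|---|---|
| 4 | 4 | 3 | 2 | 1 |
| 6 | 6 | 13/3 | 8/3 | 1 |
| 8 | 8 | 17/3 | 10/3 | 1 |
| 10 | 10 | 7 | 4 | 1 |
| 14 | 14 | 9 | 4 | 1 |
| 16 or more | 16 | 9 | 4 | 1 |

In contrast with [7], the diversity at an integer rate need not be an integer. Appendix B shows why. On the first segment of the curve the exponent is attained by a combined event: all rays fade partially, and at the same time the channel approaches a matrix of a fixed rank.

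### C. The Generating Function

The replica calculation of [4] is based on $g(\nu)=\langle e^{-\nu MI}\rangle$. Under the hypotheses of Theorem 2 or 3, for every real $\nu>0$,
$$g(\nu)\doteq\rho^{-\min\{N,\ \min_{0\le j\le n}(K_j+\nu Mj)\}}.\tag{15}$$
Indeed, $g(\nu)\ge\rho^{-\nu Mr}\operatorname{Prob}(I<r\log\rho)$ for each $r$. Splitting the range of $I/\log\rho$ by a fine partition of $[0,n]$ gives the matching upper bound. The exponent is therefore $\min_r[d_N(r)+\nu Mr]$, which is attained at one of the points in (7).

For $N\le Mn_tn_r$, the exponent is that of i.i.d. fading up to $\nu=\sum_h\gamma_h/M$, and is constant afterwards. This transition need not occur at an integer number of replicas. In the example above with $L=8$, it occurs at $\nu=7/3$.

### D. Fewer Rays than Antennas

If $L<n$, the steering vectors at each end are generically independent. Then
$$I=\sum_l\log(1+\rho|z_l|^2)+O(1)$$
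for any delays. This is a set of $L$ parallel scalar channels, with tradeoff $[L-r]_+$. Together with Theorem 2, it covers every number of rays.

## VI. Conclusion

We have determined the tradeoff of a channel of Rayleigh-faded rays with generic angles and delays, for all nondegenerate analytic arrays and all numbers of rays and subcarriers. Once $L\ge\min(n_t,n_r)$, it is the best tradeoff possible for a zero-mean Gaussian channel with $L$ fading variables, and it does not depend on the shape of the arrays.

The results concern exponents. The prefactors depend on the geometry, and we have not estimated the SNR at which the exponents become visible. The general cases of higher-rank paths and of partly coinciding delays remain open outside the conditions of Theorem 3.

## Appendix A: Quoted Results

**Fact 1 (Semicontinuity; [18], [19, Sec. 1], see also [17]).** *Let $f_1,\dots,f_p$ be complex polynomials in $(\mathbf x,\mathbf z)$. Let $c(\mathbf x)$ be the supremum of the $c\ge0$ for which $(\sum_i|f_i(\mathbf x,\mathbf z)|^2)^{-c}$ is integrable near $\mathbf z=\mathbf 0$, with $c(\mathbf x)=0$ if the sum vanishes identically. Then $\{\mathbf x:c(\mathbf x)<c_0\}$ is an algebraic set for every $c_0$.*

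For $F$ as in Section IV-B, some integer power $F^K$ is such a sum of squares. Admissibility then means $c(\mathbf x)\ge1/K$.

**Fact 2 (Berndtsson [20, Thm. 1.2]).** *Let $\varphi(t,\mathbf y)$ be plurisubharmonic on $\mathbb C\times\mathbb C^p$ and invariant under $\mathbf y\mapsto e^{\mathrm i\alpha}\mathbf y$ for real $\alpha$. Then $-\log\int e^{-\varphi(t,\mathbf y)}d\mathbf y$ is subharmonic in $t$, or identically $-\infty$.*

We use the following consequence. Let $P$ be a nonzero homogeneous polynomial and let $e_1,\dots,e_p$ be nonnegative integers. Write
$$P(t^{e_1}y_1,\dots,t^{e_p}y_p)=t^{e_0}P_t(\mathbf y),$$
where $P_t$ is polynomial in $t$ and $P_0\ne0$. Apply Fact 2 to $\varphi=s\log|P_t|^2+\|\mathbf y\|^2$ with $s>0$. The resulting function depends only on $|t|$, so its value at $0$ is at most its value at $1$. For a standard complex Gaussian vector $\mathbf y$ this reads
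$$E\,|P(\mathbf y)|^{-2s}\le E\,|P_0(\mathbf y)|^{-2s}.\tag{16}$$

**Fact 3 (Volume bounds; see [28]).** *Let $Y\subset\mathbb C^N$ be an irreducible algebraic variety of dimension $b$. Its $2b$-dimensional volume in a ball of radius $t$ centered on $Y$ lies between $\pi^bt^{2b}/b!$ and $\deg(Y)\,\pi^bt^{2b}/b!$.*

**Fact 4 (Edmonds [26]).** *The convex hull of the indicator vectors of the common independent sets of two matroids is the intersection of their independence polytopes. For two polymatroids with rank functions $f_1,f_2$, the largest coordinate sum of a common point is $\min_A[f_1(A)+f_2(A^c)]$.*

## Appendix B: Derivation of Theorem 1

Let $Z\subset\mathbb C^N$ be an algebraic set all of whose components have codimension at most $K$. For $\mathbf x\in Z$ and $0<\epsilon\le\eta$, the set $Z\cap B(\mathbf x,\eta)$ contains at least
$$c\,(\eta/\epsilon)^{2(N-K)}\tag{17}$$
points at mutual distance at least $\epsilon$, where $c$ depends only on $Z$. To see this, take a component through $\mathbf x$ and a maximal $\epsilon$-separated subset of its part in the ball. The $\epsilon$-balls around these points cover that part. Comparing volumes by Fact 3 gives (17).

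Let $Z_j$ be the set of $\mathbf z$ for which all $\hat{\mathbf G}_k$ have rank at most $j$. It is the linear preimage of an irreducible variety of codimension $K_j$. By the affine dimension theorem [29, Prop. I.7.1], each of its components has codimension at most $K_j$. Associate $Z_j$ with the point $(j,K_j)$, and associate $\{\mathbf 0\}$ with the point $(0,N)$.

Take two of these points, $(j',K')$ and $(j,K)$, with $j'<j$. Their sets satisfy $\mathbf 0\in Z'\subset Z$. For $\alpha\in[0,1]$, put $\epsilon=\rho^{-1/2}$ and $\eta=\rho^{-\alpha/2}$.

By (17), we can choose at least $c\eta^{-2(N-K')}$ points of $Z'\cap B(\mathbf 0,3)$ separated by $3\eta$. Within distance $\eta$ of each, we can choose at least $c(\eta/\epsilon)^{2(N-K)}$ points of $Z$ separated by $\epsilon$. The open balls of radius $\epsilon/2$ around all the latter points are disjoint and lie in $B(\mathbf 0,5)$. Their total Gaussian measure is at least
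$$c\,\epsilon^{2K}\eta^{2(K'-K)}=c\,\rho^{-[\alpha K'+(1-\alpha)K]}.$$

On these balls, each $\hat{\mathbf G}_k$ is bounded, is within $C\eta$ of a matrix of rank at most $j'$, and is within $C\epsilon$ of a matrix of rank at most $j$. Hence
$$I\le[\alpha j'+(1-\alpha)j]\log\rho+C.$$
Every point of the graph of $d_N$ lies on a chord between two such points. Thus $\operatorname{Prob}(I<r\log\rho)\ge c\rho^{-d_N(r')}$ for every $0<r'<r$ and large $\rho$. Let $r'\uparrow r$. ∎

## Appendix C: Derivation of Lemma 3

The idea is to assign the cells to the rays at random. A ray may receive zero, one or two cells, but it receives one on average.

*1) The family of chains.* Let $D'$ follow $D\in\mathcal D$. Number the cells of $D$ as $o_1,\dots,o_\ell$ and those of $D'$ as $o'_1,\dots,o'_{\ell'}$, starting from the top left. Then $\ell'$ is $\ell$ or $\ell-1$. The definition of "follows" gives two properties:

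- The cells $o_i$ and $o'_i$ differ in exactly one of their three indices.
- On $\{o_i,o'_i,o_{i+1}\}$, each index takes at most two values, and these are consecutive.

Lay half-open segments end to end in the order $o_1,o'_1,o_2,o'_2,\dots$. Give length $1$ to each $o_i$ and length $\lambda$ to each $o'_i$. They fill $[0,L')$, where $L'=\ell+\lambda\ell'$ is an integer. Allow ray $l\le L'$ to use the cells whose segments meet $[l-1,l)$. These cells lie in a single set $\{o_i,o'_i,o_{i+1}\}$. Match the remaining $L-L'$ rays one-to-one with the cells of $\mathcal D\setminus\{D\}$.

Let $\mathcal X$ be the vector space of configurations in which $\mathbf u_l$, $\mathbf v_l$ and $\mathbf w_l$ are supported on the rows, columns and subcarriers of the cells allowed to ray $l$. Every member of $\mathcal X$ is a chain.

*2) A random assignment.* Let $\xi$ be uniform on $[0,1)$. Mark the point $y_i=(i-1)(1+\lambda)+\xi$ in the segment of $o_i$. If $\xi\ge1-\lambda$, also mark $y_i+\lambda$ in the segment of $o'_i$, for each $i\le\ell'$. Assign each marked cell to the ray whose interval contains its mark. The rays $l>L'$ keep their own cells.

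The assigned cells make up a set of diagonals $\mathcal D_\xi$. It equals $\mathcal D\cup\{D'\}$ with probability $\lambda$, and $\mathcal D$ otherwise. Only finitely many assignments occur.

The only pairs of marks at distance less than one are those of $o_i$ and $o'_i$. Hence ray $l$ receives $\kappa_l\in\{0,1,2\}$ cells, and if $\kappa_l=2$ they form such a pair. Each mark sweeps its segment once at unit speed as $\xi$ varies, so $E[\kappa_l]=1$. Therefore
$$\operatorname{Prob}(\kappa_l=0)=\operatorname{Prob}(\kappa_l=2)=:\pi_l.\tag{18}$$

*3) Integrability for one assignment.* Fix $\xi$ and $0<s<1$. We claim that for almost every $\mathbf x\in\mathcal X$ the function
$$J_\xi(\mathbf x,\mathbf z)=\prod_{\kappa_l=2}|z_l|^2\cdot\Big(F_{\mathcal D_\xi}\prod_{\kappa_l=0}|z_l|^2\Big)^{-s}\tag{19}$$
is integrable on the unit polydisc.

For each ray with $\kappa_l=2$, add a companion ray with a new gain $z'_l$. The companion has the same three vectors as ray $l$, except in the factor where $o_i$ and $o'_i$ differ. There it has the unit vector $\mathbf e_l$ given by the index of $o'_i$. The enlarged channel depends polynomially on $\mathbf x$.

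Consider the following point of $\mathcal X$. A ray with no cell is zero, a ray with one cell has the three unit vectors of that cell, and a ray with two cells has those of $o_i$. At this point the enlarged channel has an independent variable in each cell of $\mathcal D_\xi$ and zeros elsewhere. It does not involve the $z_l$ with $\kappa_l=0$. By Lemma 2,
$$F_{\mathcal D_\xi}\prod_{\kappa_l=0}|z_l|^2$$
is admissible in $(\mathbf z,\mathbf z')$ at this point. By Fact 1, it is admissible for almost every $\mathbf x$.

Now substitute $z'_l=t_lz_l$. The real Jacobian is $\prod_{\kappa_l=2}|z_l|^2$. Each ray merges with its companion into a single ray, in which one vector has been shifted by $t_l\mathbf e_l$. Denote the shifted configuration by $\mathbf x+\mathbf t$. It again lies in $\mathcal X$.

By Fubini's theorem, $J_\xi(\mathbf x+\mathbf t,\cdot)$ is integrable for almost every $(\mathbf x,\mathbf t)$. Fix a $\mathbf t$ for which this holds for almost every $\mathbf x$. Translation invariance of Lebesgue measure on $\mathcal X$ proves the claim.

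*4) Averaging.* Choose $\mathbf x$ for which the claim holds for all assignments and for a sequence $s\uparrow1$. Put $F=F_{\mathcal D}F_{\{D'\}}^\lambda$. By (18), the geometric mean of (19) over $\xi$ is
$$J=F^{-s}\prod_l|z_l|^{2\pi_l(1-s)}.$$
It is integrable by Hölder's inequality. Finally,
$$F^{-s^2}=J^s\Big(\prod_l|z_l|^{-2\pi_ls}\Big)^{1-s}.$$
Since $\pi_ls<1$, a second application of Hölder's inequality shows that $F^{-s^2}$ is integrable. As $s^2\uparrow1$, $F$ is admissible. ∎

## Appendix D: Derivation of Lemma 4

Suppose that $\mathcal B$ contains every physical configuration. We show that it then contains every Vandermonde configuration and every chain.

*1) From the arrays to Vandermonde vectors.* By Assumption 1, the values of $\mathbf u$ on any ball span $\mathbb C^n$. Take a path in such a ball through $n$ points with independent values, and approximate it by a polynomial path. The components of $\mathbf u$ remain independent along the latter, so we may assume that $\theta$ is a single real variable.

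The Wronskian of independent analytic functions is nonzero at some point $\theta_0$. After a change of basis, we therefore have $u_i(\theta_0+x)=x^{i-1}+O(x^n)$ for $i=1,\dots,n$. It follows that
$$\epsilon^{1-i}u_i(\theta_0+\epsilon x_l)\to x_l^{i-1}\qquad(\epsilon\to0).$$
The rescaling is the same for all rays, and the same construction applies to $\mathbf v$. Since $\mathcal B$ is closed and invariant, it contains all Vandermonde configurations with real nodes and delays. Its defining polynomials are entire functions of these parameters, so they also vanish for complex nodes and delays.

*2) From Vandermonde vectors to chains.* In each of the three factors we may now use the vectors $(e^{\beta_k\zeta_l})_k$. Here $\beta_1<\beta_2<\cdots$ are fixed reals, namely $k-1$ or $\omega_k$, and the $\zeta_l\in\mathbb C$ are arbitrary.

For each ray choose an index $a=a(l)$, and put $\zeta_l=T(\beta_a+\beta_{a+1})+y_l$. Multiply coordinate $k$ of every vector by $e^{-T\beta_k^2}$, and multiply vector $l$ by $e^{-T\beta_a\beta_{a+1}}$. Coordinate $k$ of vector $l$ becomes
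$$\exp\left[-T(\beta_k-\beta_a)(\beta_k-\beta_{a+1})+\beta_ky_l\right].$$
As $T\to\infty$, only coordinates $a$ and $a+1$ survive. Their ratio is an arbitrary nonzero number, determined by $y_l$. Scaling and closure give every vector supported on these two coordinates. In a factor of dimension one, scaling and closure alone suffice. Hence $\mathcal B$ contains every chain.

*3) Conclusion.* Under the hypothesis of the lemma, some physical configuration therefore lies outside $\mathcal B$. Choose a polynomial that vanishes on $\mathcal B$ but not at that configuration. It defines a nonzero real-analytic function of the angles and delays, whose zero set contains all exceptional parameters. ∎

## Appendix E: Derivation of Theorem 3

Put $q=n+m-1$ and fix $0<s<1$. Give the $\mathbf U_l,\mathbf V_l$ independent $\mathcal{CN}(0,1)$ entries, and let $E$ average over them with the $\mathbf W_l$ fixed. We show that $\langle E[\Phi_N^{-s}]\rangle<\infty$.

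Let $\sigma_{l,1}\ge\sigma_{l,2}\ge\cdots$ be the singular values of $\mathbf W_l$, which are almost surely positive. Label them by $\alpha=(l,p)$ with $p\le\min(a_l,b_l)$, and put $\tau_\alpha=\tau_l$. By unitary invariance, we may take
$$\hat{\mathbf G}_k=\sum_\alpha\sigma_\alpha w_k(\tau_\alpha)\mathbf u_\alpha\mathbf v_\alpha^T,$$
with independent standard Gaussian vectors $\mathbf u_\alpha,\mathbf v_\alpha$.

*1) A bound uniform in the singular values.* Let $A_2,\dots,A_{n+m}$ be $q$ disjoint sets, each consisting of $M$ labels with distinct delays. Let $\mathcal O$ be a set of offsets, and let $\mathcal D$ consist of the diagonals with these offsets on all subcarriers. We claim that
$$E[F_{\mathcal D}^{-s}]\le C\prod_{(i,j):\,j-i\in\mathcal O}\ \prod_{\alpha\in A_{i+j}}\sigma_\alpha^{-2s}.\tag{20}$$

Apply (16) to $P_{\mathcal D}$, regarded as a polynomial in the entries of the Gaussian vectors. For $\alpha\in A_h$, give $u_{\alpha i}$ the weight $(h-2i)^2$ and $v_{\alpha j}$ the weight $(h-2j)^2$. Give all other variables the weight $m^2$. Since
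$$(h-2i)^2+(h-2j)^2=2(j-i)^2+2(h-i-j)^2,$$
the lowest term of entry $(i,j,k)$ is $t^{2(j-i)^2}y_{ijk}$, where
$$y_{ijk}=\sum_{\alpha\in A_{i+j}}w_k(\tau_\alpha)\sigma_\alpha u_{\alpha i}v_{\alpha j}.$$
By (10), the lowest coefficient of $P_{\mathcal D}$ is the product of the $y_{ijk}$ over the cells of $\mathcal D$. Different pairs $(i,j)$ involve disjoint sets of variables.

Fix $(i,j)$ and condition on the $v_{\alpha j}$. Then $(y_{ijk})_k$ is the image of a standard Gaussian vector under an $M\times M$ matrix $\mathbf B$. By hypothesis (c),
$$|\det\mathbf B|\ge c\prod_{\alpha\in A_{i+j}}\sigma_\alpha|v_{\alpha j}|.$$
A unitary change of the Gaussian vector makes $\mathbf B$ triangular. For $x\sim\mathcal{CN}(0,1)$ we have $E|ax+b|^{-2s}\le\Gamma(1-s)|a|^{-2s}$, because a disc has the largest Gaussian measure when it is centered. Integrating one variable at a time bounds the conditional mean of $\prod_k|y_{ijk}|^{-2s}$ by $\Gamma(1-s)^M|\det\mathbf B|^{-2s}$. Averaging over the $v_{\alpha j}$ proves (20).

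*2) Choice of the sets.* Give the label $\alpha=(l,p)$ a half-open arc of length
$$x_\alpha=\frac{Mq}N(a_l+b_l-2p+1).$$
Since $\sum_p(a_l+b_l-2p+1)=a_lb_l$, these arcs fill a circle of circumference $Mq$. Place labels with equal delay next to one another. By (a), each arc has length at most $1$. By (b), the arcs of each delay have total length at most $q$.

Let $\xi$ be uniform on the circle. Let $A_h$ consist of the labels found at the $M$ points $\xi+h+q\mathbb Z$. The $Mq$ points obtained for $h=2,\dots,n+m$ have unit spacing, so their labels are distinct. The points for a single $h$ have spacing $q$, so their delays are distinct. Moreover, $\operatorname{Prob}(\alpha\in A_h)=x_\alpha/q$.

There are $|\mathcal D|/M$ pairs $(i,j)$ in (20). Taking the geometric mean of (20) over $\xi$ therefore gives
$$E[F_{\mathcal D}^{-s}]\le C\,\Psi^{-s|\mathcal D|/N},\qquad\Psi=\prod_{l,p}\sigma_{l,p}^{2(a_l+b_l-2p+1)}.\tag{21}$$

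*3) Averaging over the fading.* The function $\Phi_N$ is a weighted geometric mean of at most two functions $F_{\mathcal D}$ of the above kind. Their sets of offsets are consecutive initial parts of the list in Section IV-C, and the mean of $|\mathcal D|$ is $\min(N,Mnm)$. By Hölder's inequality and (21), $E[\Phi_N^{-s}]\le C\Psi^{-s'}$ for some $0<s'\le s$.

An $a\times b$ matrix has $a+b-2p+1$ diagonals of length at least $p$. Also, $\Delta_j$ is comparable to the product of the $j$ largest squared singular values. Hence $\Psi$ is comparable to the product, over all $l$, of the function in Lemma 2 for all diagonals of $\mathbf W_l$. By that lemma and independence, $\langle\Psi^{-s'}\rangle<\infty$.

Apply Fubini's theorem along a sequence $s\uparrow1$. It shows that $\Phi_N$ is admissible for almost every choice of the $\mathbf U_l,\mathbf V_l$. By Fact 1 it is admissible generically, and Lemma 1 completes the proof. ∎

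## Appendix F: Derivation of Theorem 4

Absorb the powers into the steering vectors $\mathbf u_l,\mathbf v_l$. For a set $S$ of rays, put $z_S=\prod_{l\in S}z_l$. Let $\mathbf u_S$ and $\mathbf v_S$ be the exterior products of its steering vectors. By the Cauchy–Binet formula, the matrix of $j\times j$ minors of $\hat{\mathbf G}(\omega)$ is
$$\sum_{|S|=j}e^{-\mathrm i\omega\tau(S)}z_S\mathbf u_S\mathbf v_S^T.$$
Using the Frobenius norm, define
$$\tilde\Delta_j=\sum_\tau\Big\|\sum_{|S|=j,\ \tau(S)=\tau}z_S\mathbf u_S\mathbf v_S^T\Big\|^2,\qquad\tilde\Delta_0=1.$$
Then, uniformly in $\rho$ and $\mathbf z$,
$$I=\max_{0\le j\le n}\log(\rho^j\tilde\Delta_j)+O(1).\tag{22}$$

The upper bound follows from (1). For the lower bound, it suffices to know that $\int_\Omega\log|f|$ is bounded below when $f$ ranges over exponential sums with fixed distinct frequencies and a unit coefficient vector.

Given one such $f$, choose a disc containing $\Omega$ with no zero of $f$ on its boundary. By Rouché's theorem and the minimum modulus principle, each nearby sum is a monic polynomial of fixed degree, with roots in the disc, times a function bounded away from zero. The integral $\int_\Omega\log|\omega-\zeta|\,d\omega$ is bounded below in $\zeta$. Compactness of the unit sphere now gives the uniform bound.

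### A. Distinct Delays and Generic Angles

Put $\beta=L/n\ge1$. We show that $\tilde\Delta_n^\beta$ is admissible for generic angles. The steering vectors for which it is not admissible form an invariant algebraic set. By Lemma 4, with the third factor ignored, it is enough to find one Vandermonde configuration outside this set.

Order the delays increasingly. For $\xi\in(0,\beta)$, put $y_i=\xi+(i-1)\beta$, and exclude the finitely many $\xi$ for which some $y_i$ is an integer. The set $S_\xi=\{\lceil y_1\rceil,\dots,\lceil y_n\rceil\}$ has $n$ elements. The points $y_i$ together sweep $(0,L)$ once, so
$$\max_\xi|z_{S_\xi}|^{2\beta}\ge\exp\int_0^\beta\log|z_{S_\xi}|^2\,d\xi=\prod_l|z_l|^2.\tag{23}$$

Define $e_l=\beta\tau_l$, and choose $f_l$ with $f_{l+1}-f_l=l(\tau_{l+1}-\tau_l)$. For $S=\{s_1<\dots<s_n\}$, put
$$\chi(S)=\sum_i[f_{s_i}-(i-1)e_{s_i}].$$
Then $\chi(S)-\xi\tau(S)=\sum_i[f_{s_i}-y_i\tau_{s_i}]$. The sequence $f_l-y_i\tau_l$ has increments $(l-y_i)(\tau_{l+1}-\tau_l)$, so it has a unique minimum at $l=\lceil y_i\rceil$. Hence $S_\xi$ uniquely minimizes $\chi$ among the $n$-element sets with the same total delay.

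This property, together with $e_1<\dots<e_L$, is a finite system of strict homogeneous linear inequalities in the $e_l,f_l$. We may therefore replace these numbers by integers satisfying the same system.

Take the $\mathbf v_l$ Vandermonde with fixed distinct nodes. Take the $\mathbf u_l$ Vandermonde with nodes $t^{-e_l}$, and replace $z_l$ by $t^{f_l}z_l$. In the minor formed by the first $n$ columns, the coefficient of $e^{-\mathrm i\omega\tau}$ is
$$\sum_{\tau(S)=\tau}t^{\chi(S)}c_S(t)z_S,$$
where each $c_S$ is a polynomial with $c_S(0)\ne0$. Divide each coefficient by its lowest power of $t$. At $t=0$, the resulting polynomials include nonzero multiples of all the $z_{S_\xi}$.

By (23), the sum of their squared moduli, raised to the power $\beta$, is admissible at $t=0$. By Fact 1, it is admissible for some $t\ne0$. Undoing the substitution shows that $\tilde\Delta_n^\beta$ is admissible for that Vandermonde configuration.

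By (22), outage implies $\tilde\Delta_n^\beta\le C\rho^{-\beta(n-r)}$. Markov's inequality shows that the exponent is at least $L(1-r/n)$. Conversely, for $0<r'<r$ the event $\|\mathbf z\|^2\le\rho^{-(1-r'/n)}$ implies outage for large $\rho$. Its probability is at least $c\rho^{-L(1-r'/n)}$. This proves (a).

### B. Arbitrary Geometry

Under the hypothesis of (b), each inner sum in $\tilde\Delta_j$ has a single term. Thus (22) becomes
$$I=\max_S\sum_{l\in S}\log(\rho|z_l|^2)+O(1),\tag{24}$$
where $S$ ranges over the sets whose steering vectors are independent at both ends.

Fix $\nu>0$, and let $\mathcal P_u,\mathcal P_v$ be the two independence polytopes. The polymatroid $\nu\mathcal P_v\cap[0,1]^L$ has rank function
$$S\mapsto\min_{B\subset S}\left[\nu\operatorname{rk}_vB+|S\setminus B|\right].$$
By Fact 4, there is a vector $\mathbf x\in[0,1]^L$ with $\sum_lx_l=\mu(\nu)$ such that $\mathbf x/\nu$ is an average of indicator vectors of the sets in (24). Outage therefore implies
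$$\prod_l|z_l|^{2x_l}\le C\rho^{\nu r-\mu(\nu)}.$$
Since $x_l\le1$, the left side has finite negative moments of every order $s<1$. By Markov's inequality, the exponent is at least (12).

For the converse, linear programming duality identifies (12) with the minimum of $E[L-|A\cup B|]$ over random pairs $(A,B)$ satisfying $E[\operatorname{rk}_uA+\operatorname{rk}_vB]\le r$. Take an optimal random pair for some $0<r'<r$, and put $\alpha_l=\operatorname{Prob}(l\notin A\cup B)$. Every set $S$ in (24) satisfies
$$\sum_{l\in S}(1-\alpha_l)=E\,|S\cap(A\cup B)|\le r'.$$
Hence the event that $|z_l|^2\le\rho^{-\alpha_l}$ for all $l$ implies outage for large $\rho$. Its probability is at least $c\rho^{-\sum_l\alpha_l}$, and $\sum_l\alpha_l$ is the value of (12) at $r'$. Letting $r'\uparrow r$ proves (b). ∎

## References

[1] G. J. Foschini and M. J. Gans, "On limits of wireless communications in a fading environment when using multiple antennas," *Wireless Pers. Commun.*, vol. 6, 1998.

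[2] I. E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, 1999.

[3] L. H. Ozarow, S. Shamai, and A. D. Wyner, "Information theoretic considerations for cellular mobile radio," *IEEE Trans. Veh. Technol.*, vol. 43, 1994.

[4] A. L. Moustakas and S. H. Simon, "On the outage capacity of correlated multiple-path MIMO channels," arXiv:cs/0509093.

[5] F. Dupuy and P. Loubaton, "On the capacity achieving covariance matrix for frequency selective MIMO channels using the asymptotic approach," arXiv:1007.0875.

[6] Z. Zhuang, A. Tang, X. Zhang, D. Xu, and S. Song, "A unified framework for characterizing general MIMO channels," arXiv:2610.08932.

[7] L. Zheng and D. N. C. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[8] W. Chang, S.-Y. Chung, and Y. H. Lee, "Diversity-multiplexing tradeoff in rank-deficient and spatially correlated MIMO channels," in *Proc. IEEE ISIT*, 2006.

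[9] L. Zhao, W. Mo, Y. Ma, and Z. Wang, "Diversity and multiplexing tradeoff in general fading channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[10] S. Yang and J.-C. Belfiore, "Diversity-multiplexing tradeoff of double scattering MIMO channels," arXiv:cs/0603124.

[11] A. Medles and D. T. M. Slock, "Optimal diversity vs. multiplexing tradeoff for frequency selective MIMO channels," in *Proc. IEEE ISIT*, 2005.

[12] P. Coronel and H. Bölcskei, "Optimal diversity-multiplexing tradeoff in selective-fading MIMO channels," arXiv:0907.2391.

[13] A. M. Sayeed, "Deconstructing multiantenna fading channels," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[14] A. G. Burr, "Capacity bounds and estimates for the finite scatterers MIMO wireless channel," *IEEE J. Sel. Areas Commun.*, vol. 21, 2003.

[15] D.-W. Yue and H. H. Nguyen, "Multiplexing gain analysis of mmWave massive MIMO systems with distributed antenna subarrays," *IEEE Trans. Veh. Technol.*, vol. 68, 2019.

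[16] K. Sreeram, S. Birenjith, and P. V. Kumar, "DMT of multihop networks: End points and computational tools," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[17] J.-P. Demailly and J. Kollár, "Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds," *Ann. Sci. École Norm. Sup.*, vol. 34, 2001.

[18] M. Mustață, "Singularities of pairs via jet schemes," *J. Amer. Math. Soc.*, vol. 15, 2002.

[19] M. Mustață, "IMPANGA lecture notes on log canonical thresholds," in *Contributions to Algebraic Geometry*. Eur. Math. Soc., 2012.

[20] B. Berndtsson, "Subharmonicity properties of the Bergman kernel and some other functions associated to pseudoconvex domains," *Ann. Inst. Fourier*, vol. 56, 2006; arXiv:math/0505469.

[21] R. Docampo, "Arcs on determinantal varieties," *Trans. Amer. Math. Soc.*, vol. 365, 2013.

[22] A. Knutson, "Frobenius splitting, point-counting, and degeneration," arXiv:0911.4941.

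[23] J. Brakensiek, M. Dhar, and S. Gopi, "Generalized GM-MDS: Polynomial codes are higher order MDS," in *Proc. ACM STOC*, 2024.

[24] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[25] L. Lovász, "Singular spaces of matrices and their application in combinatorics," *Bol. Soc. Brasil. Mat.*, vol. 20, 1989.

[26] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[27] S. Tavildar and P. Viswanath, "Approximately universal codes over slow-fading channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[28] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[29] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.
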